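# The exact value of higher-order forecasts in consumption-portfolio choice with recursive preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much an investor can lose by using only conditional expectations of price data nested at most $k$ times. Let utility for terminal wealth be homothetic and recursive, with relative risk aversion $\gamma_M>1$ toward marketed risk and $\gamma_N>1$ toward non-marketed risk. Over Brownian markets with zero short rate and pathwise square-integrable price of risk, the worst-case fraction of the logarithmic gains from trade that must be forgone is exactly

$$h_M\Big(1-\frac{\min\{h_M,h_N\}}{\max\{h_M,h_N\}}\Big)^k,\qquad h_M=1-\frac1{\gamma_M},\quad h_N=\gamma_N-1 .$$

For time-additive power utility with risk aversion $\gamma>1$, with or without intermediate consumption, the fraction is $(1-1/\gamma)^{k+1}$. The exponential rate is unchanged by Epstein–Zin consumption with intertemporal elasticity at least one. The upper bounds come from an explicit recursion, which converges geometrically under convex trading constraints as well. For a class of non-homothetic recursive utilities with relative risk aversion between $1$ and $\gamma$, one utility gradient step closes the fraction $1/\gamma$ of the welfare gap, whatever the price dynamics.

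## 1. Introduction

In a complete market, an agent with time-additive power utility finds an optimal strategy by computing one conditional expectation (Karatzas et al., 1987; Cox and Huang, 1989). With incomplete markets, constraints or recursive preferences, that formula gives way to a dual control problem (He and Pearson, 1991; Cvitanić and Karatzas, 1992), or to the first-order conditions of Schroder and Skiadas (2003), henceforth SS. These conditions form a constrained forward–backward system. Under homotheticity they reduce to one quadratic backward stochastic differential equation (BSDE). We ask how far these problems are from the complete-markets formula: how deeply must conditional expectations be nested to come within a given distance of the optimum?

A strategy has order zero if it depends only on the history of returns and of their instantaneous moments. It has order $k+1$ if it may also use forecasts of quantities of order $k$. Our main result, Theorem 13, gives the exact worst-case loss from the restriction to order $k$, under the assumptions listed in the abstract. The lower bound applies to all strategies of that order, however they are computed. The matching upper bound uses one scalar forecast of each order.

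Two special cases have direct economic content. With $k=0$, a zero short rate, and time-additive power utility with $\gamma>1$, the myopic mean–variance portfolio always earns at least $1/\gamma$ of the logarithmic gains from trade. No strategy of order zero can guarantee more. For $k\ge1$, the expression in the abstract vanishes exactly when $\gamma_M=1/(2-\gamma_N)$, which is the transformation by which SS link incomplete and complete markets. Some lower bound on risk aversion is indispensable: for power utility of terminal wealth with $\gamma<1$, no finite order guarantees any positive fraction (Proposition 14).

The upper bounds rest on results that hold under convex constraints. Theorem 10 solves the homothetic BSDE by a monotone recursion whose rate does not depend on the risky assets. It requires smooth risk aversion, bounded and uniformly above one, and allows any constant elasticity of intertemporal substitution (EIS). Theorems 4 and 8 drop homotheticity. Under two curvature conditions, they turn the utility gradient of Duffie and Skiadas (1994) into an iteration with contraction factor $1-1/\gamma$. No Markov structure or moment condition is imposed on the price of risk.

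The closest earlier estimates are those of Guasoni and Robertson (2012, Theorem 7). They bracket a power utility value between two exponential moments taken under the same measure. Zariphopoulou (2001) linearizes one-factor models by a power transformation, and Frei and Schweizer (2008) give two-sided bounds of this type for exponential utility. We show that such a bracket can be renewed indefinitely with a fixed ratio, and that the resulting rate is optimal. Convergence estimates for policy iteration appear in Maeda and Jacka (2017), Kerimkulov et al. (2020) and Huh et al. (2026), with constants that depend on the model. Xing (2017) solves Epstein–Zin problems with unbounded prices of risk in Markovian models.

Three ideas come from other fields. Rates given by a ratio of curvatures are familiar from relatively smooth optimization (Lu et al., 2018) and from proportional response in Fisher markets (Cheung et al., 2018). The hierarchy of forecasts is adapted from Hoover and Keisler (1984). Chen and Goldberg (2018) trade nesting depth against accuracy in optimal stopping, with an error of order $1/k$. We count conditional expectations, and do not study the numerical cost of evaluating them.

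Section 2 proves the improvement theorem for an abstract utility. Section 3 applies it to recursive utility, Section 4 treats the homothetic case, and Section 5 states the main theorem. The longer proofs are in the appendix.

## 2. Policy improvement and utility gradient

### 2.1. Stochastic setting and market

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $\{\mathcal F_t\}$ and conditional expectations $E_t$. Processes are progressively measurable. Those with a.s. integrable paths form $\mathcal L_1$, and those with a.s. square-integrable paths form $\mathcal L_2$. The process $\mathcal E(a,b)$ solves $d\mathcal E/\mathcal E=a\,dt+b'dB$, $\mathcal E_0=1$. We often use the fact that a nonnegative local supermartingale is a supermartingale.

The short rate $r$ is bounded. Excess returns on $n\le d$ assets follow
$$dR=\mu^R dt+\sigma^{R\prime}dB,$$
where $\mu^R\in\mathcal L_1$, and $\sigma^R\in\mathcal L_2$ has rank $n$. We assume throughout that
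$$\eta=\sigma^R(\sigma^{R\prime}\sigma^R)^{-1}\mu^R\in\mathcal L_2 .$$

Portfolio weights $\psi$ must lie in a closed convex set $K\subseteq\mathbb R^n$ containing zero. We describe them by $\theta=\sigma^R\psi$, valued in $K_t=\sigma^R_tK$. A *strategy* is such a $\theta\in\mathcal L_2$ together with a strictly positive $\rho\in\mathcal L_1$. Its wealth solves
$$\frac{dW}{W}=(r-\rho+\theta'\eta)\,dt+\theta'dB,\qquad W_0=1 .$$

A *plan* is a strictly positive process. The strategy *finances* the plan given by $c_t=\rho_tW_t$ for $t<T$ and $c_T=W_T$. Such plans are *feasible*. For nonnegative processes we write
$$(x|y)=E\Big[\int_0^Tx_ty_t\,dt+x_Ty_T\Big].$$
In the *terminal wealth variant*, $\rho=0$ and all terms involving intermediate consumption are deleted. The proofs cover this variant as well.

### 2.2. Two restrictions on risk aversion

Let $U_0$ map plans to $[-\infty,\infty]$, and let $U^*$ be its supremum over feasible plans. Fix $\gamma>1$ and put $p=\gamma-1$. The first restriction expresses relative risk aversion of at least one.

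**Condition 1.** If $U_0(c),U_0(\tilde c)>-\infty$ and $s\in(0,1)$, then
$$U_0(c^{1-s}\tilde c^{\,s})\ge(1-s)U_0(c)+sU_0(\tilde c).$$

The second expresses relative risk aversion of at most $\gamma$ around a given plan.

**Definition 2.** A strictly positive process $\pi$ with $(\pi|c)<\infty$ is a *$\gamma$-gradient at $c$ with level* $u\in\mathbb R$ if, for every plan $\hat c$,
$$\big(\pi c\,\big|\,(\hat c/c)^{-p}\big)\le(\pi|c)\quad\Longrightarrow\quad U_0(\hat c)\ge u .$$
It is *exact* if $u=U_0(c)$.

**Example 3** (Additive utility). Let $U_0(c)=E[\int_0^Tu(t,c_t)dt+u(T,c_T)]$, set to $-\infty$ if the negative part is not integrable. Suppose that $u_c>0$, that $1\le-cu_{cc}/u_c\le\gamma$, and that $u(\cdot,1)$ and $u_c(\cdot,1)$ are bounded. Then $u$ is concave in $\log c$, so Condition 1 holds. Moreover,
$$u(\hat c)\ge u(c)+cu_c(c)\frac{1-(\hat c/c)^{-p}}p,\qquad cu_c(c)\le u_c(1)+p\,(u(1)-u(c))^+. \tag{1}$$
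Hence $u_c(t,c_t)$ is an exact $\gamma$-gradient at every plan of finite utility.

### 2.3. The improvement step

Suppose $(\theta,\rho)$ finances $c$, and $\pi$ is a $\gamma$-gradient at $c$. Define
$$M_t=E_t\Big[\int_t^T\pi_sc_s\,ds+\pi_Tc_T\Big],\qquad \frac{dM}{M}=-\hat\rho\,dt+\zeta'dB,\qquad \hat\rho=\frac{\pi c}M,$$
and
$$\theta^+=\operatorname{Proj}_{K_t}\Big(\theta+\frac{\eta+\zeta-\theta}\gamma\Big),\qquad \rho^+=\rho^{1-1/\gamma}\hat\rho^{1/\gamma}. \tag{2}$$
Since $M$ is continuous and strictly positive, $\zeta\in\mathcal L_2$ and $\hat\rho\in\mathcal L_1$. Thus (2) is a strategy. Let $c^+$ be the plan it finances.

**Theorem 4.** *If Condition 1 holds and $\pi$ has level $u$, then*
$$U_0(c^+)\ge\Big(1-\frac1\gamma\Big)u+\frac1\gamma U^* .$$

**Proof.** By (2),
$$\pi^+:=\pi\,(c^+/c)^{-\gamma}=MW^{p}(W^+)^{-\gamma},$$
including at time $T$. Put $G=\eta+\zeta-\theta$ and $D=\theta^+-\theta$. For any strategy $(\tilde\theta,\tilde\rho)$, Ito's lemma shows that the drift of $\pi^+\tilde W$, divided by $\pi^+\tilde W$, is
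$$-\tilde\rho+(\gamma\rho^+-p\rho-\hat\rho)+(\tilde\theta-\theta^+)'(G-\gamma D)-p\Big(D'G-\frac\gamma2|D|^2\Big).$$
The second term is nonpositive by the arithmetic–geometric mean inequality. The third is nonpositive by the projection inequality. The same inequality with $\tilde\theta=\theta$ gives $D'G\ge\gamma|D|^2$, so the fourth term is nonpositive too. Therefore $\pi^+\tilde W+\int_0^\cdot\pi^+\tilde c\,dt$ is a supermartingale, and $(\pi^+|\tilde c)\le M_0=(\pi|c)$.

Define $\hat c$ by $c^+=\hat c^{\,1-1/\gamma}\tilde c^{\,1/\gamma}$. Then $\pi c(\hat c/c)^{-p}=\pi^+\tilde c$, so $U_0(\hat c)\ge u$. Apply Condition 1 and take the supremum over feasible $\tilde c$. □

**Corollary 5.** *Suppose Condition 1 holds and $U^*<\infty$.*

(a) *If $c^{i+1}=(c^i)^+$, with exact gradients at each step, then*
$$U^*-U_0(c^i)\le\min\Big\{(1-1/\gamma)^i\big(U^*-U_0(c^0)\big),\ \gamma\big(U_0(c^{i+1})-U_0(c^i)\big)\Big\}.$$

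(b) *Suppose a feasible $c^*$ has an exact $\gamma$-gradient $\pi^*$ satisfying the first-order condition $(\pi^*|c)\le(\pi^*|c^*)=1$ for all feasible $c$. If $m=U_0(\mathrm e\,c^*)-U_0(c^*)\in(0,\infty)$, then every feasible $c$ satisfies*
$$\big(\pi^*\,\big|\,(\sqrt c-\sqrt{c^*})^2\big)\le\frac{U_0(c^*)-U_0(c)}m .$$

Part (a) is immediate from the theorem. In the situation of part (b), the plans themselves converge geometrically.

## 3. Generalized recursive utility

### 3.1. Utility specification

It is convenient to use a positive disutility index $V$ and the variable $u=c^{-p}$. The aggregator is a progressively measurable function $\Phi(\omega,t,u,V,Z)$, which at time $T$ does not depend on $(V,Z)$. A *supersolution for $c$* is a strictly positive Ito process $dV=\mu^Vdt+Z'dB$ such that
$$\mu^V\le-\Phi(t,c^{-p},V,Z),\qquad V_T\ge\Phi(T,c_T^{-p}).$$

**Condition 6.**

(a) $\Phi(\omega,t,\cdot)$ is concave and $C^1$, with $\Phi_u>0$ and $\Phi\ge u\Phi_u+V\Phi_V+Z'\Phi_Z$.

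(b) For some $C^2$ function $\chi$ on $(0,\infty)$ with $\chi'<0$, the function
$$f(t,x,y,\sigma)=\chi'(V)\Phi(t,e^{-px},V,Z)-\tfrac12\chi''(V)|Z|^2,\qquad y=\chi(V),\ \ \sigma=\chi'(V)Z,$$
is concave in $(x,y,\sigma)$ for $t<T$, and $\chi(\Phi(T,e^{-px}))$ is concave in $x$.

(c) Along every supersolution for a feasible plan, $\Phi_V\in\mathcal L_1$ and $\Phi_Z\in\mathcal L_2$.

We define $U_0(c)$ as the supremum of $\chi(V_0)$ over all supersolutions for $c$. This type of definition follows Drapeau et al. (2013) and Heyne et al. (2015). It gives the usual recursive utility whenever the BSDE has a positive solution that lies below all supersolutions.

**Example 7.** Consider the utility
$$dy=-\big(g(v(c)e^{-y})-A(t,\sigma)\big)dt+\sigma'dB,\qquad y_T=\log v_T(c_T),$$
under the following assumptions:

- $g'>0$ and $1\le-xg''(x)/g'(x)\le\gamma$;
- $A(\cdot,0)$ and $A_\sigma(\cdot,0)$ are bounded, and $p_0I\le A_{\sigma\sigma}\le pI$ for some $p_0>0$;
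- each of $v$ and $v_T$ has the form $(\sum_ja_jc^{-p_j})^{-1/p}$, with a finite sum, $a_j>0$ and $0<p_j\le p$.

Condition 6 holds with $V=e^{-py}$. The case $v(c)=v_T(c)=c$ includes Epstein–Zin utility with risk aversion $\gamma$ and EIS in $[1/\gamma,1]$. Other choices give non-homothetic utilities, and $A$ allows source-dependent risk aversion.

### 3.2. Decoupling the first-order conditions

**Theorem 8.** *Condition 6 implies Condition 1. If, in addition, $V$ is a supersolution for a feasible plan $c$, then*
$$\pi=\mathcal E(\Phi_V,\Phi_Z)\,\Phi_u\,c^{-\gamma}$$
*is a $\gamma$-gradient at $c$ with level $\chi(V_0)$.*

*Consequently, suppose $U_0(c^0)$ and $U^*$ are finite, and iterate (2) using supersolutions with $\chi(V^i_0)\ge U_0(c^i)-\epsilon_i$. Then*
$$U^*-U_0(c^i)\le(1-1/\gamma)^i\big(U^*-U_0(c^0)\big)+\sum_{j<i}(1-1/\gamma)^{i-j}\epsilon_j .$$

Such supersolutions exist for any positive $\epsilon_i$, by the definition of $U_0$. When $V$ solves the utility BSDE, $\pi$ is proportional to the gradient density (18) of SS. Each step therefore consists of one utility evaluation, one conditional expectation and one projection. No coupled system has to be solved.

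## 4. Homothetic recursive utility

Under homotheticity the utility evaluation can be eliminated too, and any constant EIS can be allowed.

### 4.1. Utility specification and first-order conditions

**Condition 9.** The proportional aggregator of SS is $g(c)-A(t,\sigma)-|\sigma|^2/2$. Here $A$ is as in Example 7, and
$$g(c)=\beta\,\frac{c^{1-\delta}-1}{1-\delta},\qquad\beta,\delta>0,$$
with $g=\beta\log$ if $\delta=1$. The EIS is $1/\delta$.

As in Section 3, $U_0(c)$ is the supremum of $y_0$ over Ito processes $dy=\mu^ydt+\sigma'dB$ satisfying
$$\mu^y\ge-g(ce^{-y})+A(t,\sigma),\qquad y_T\le\log c_T. \tag{3}$$
Utility is thus the logarithm of a certainty equivalent. Omitting time arguments, define
$$J(z,\theta)=r+\theta'\eta-\tfrac12|\theta|^2-A(z+\theta),$$
$$H(z)=\max_{\theta\in K_t}J(z,\theta),\qquad \varphi(\ell)=\max_{\rho>0}\{g(\rho e^{-\ell})-\rho\}.$$
Denote the maximizers by $\theta(z)$ and $\rho(\ell)$. With $\nu=1-1/\delta$, we have
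$$\rho(\ell)=-\varphi'(\ell)=\beta^{1/\delta}e^{\nu\ell}.$$
In the terminal wealth variant, $\varphi=0$.

Strong concavity and $0\in K_t$ give $|\theta(z)|\le C(1+|\eta|+|z|)$. A bound of the same form holds for $H_z=-A_\sigma(z+\theta(z))$, and $|H|\le C(1+|\eta|^2+|z|^2)$. Moreover,
$$-\tfrac12\overline h|w|^2\le H(z+w)-H(z)-H_z(z)'w\le-\tfrac12\underline h|w|^2 \tag{4}$$
with $\overline h=p$ and $\underline h=p_0/(1+p_0)$. For the left inequality, keep $\theta$ fixed. For the right one, use the first-order condition for $\theta(z)$ and the identity $\min_D\{|D|^2+p_0|w+D|^2\}=\underline h|w|^2$. From now on, $\underline h\le\overline h$ denote any positive constants for which (4) holds.

A *subsolution* is an Ito process $\ell$ with
$$d\ell=\big(\alpha-\varphi(\ell)-H(z)\big)dt+z'dB,\qquad\alpha\ge0,\qquad \ell_T\le0. \tag{5}$$
We call $\alpha$ its *residual*. With $\alpha=0$ and $\ell_T=0$, this is the first-order BSDE of SS (their Condition 22), written for $\ell=\log\lambda$.

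For a given strategy, (3) says that $\ell=y-\log W$ satisfies $\ell_T\le0$ and has drift at least
$$-\big(g(\rho e^{-\ell})-\rho+J(z,\theta)\big). \tag{6}$$
Every such $\ell$ is therefore a subsolution. Conversely, the *greedy strategy* $(\theta(z),\rho(\ell))$ of a subsolution has utility at least $\ell_0$. Hence $U^*$ is the supremum of $\ell_0$ over subsolutions.

### 4.2. Solution by nested conditional expectations

Fix a constant $C_0\le r-A(\cdot,0)$. The deterministic solution of
$$d\ell^0=-(\varphi(\ell^0)+C_0)\,dt,\qquad\ell^0_T=0,$$
exists on $[0,T]$ because $\varphi$ is nonincreasing. It is a subsolution.

Given a subsolution $\ell\ge\ell^0$, choose a process $a$ and a constant $b$ as follows.

- In the terminal wealth variant, $a=b=0$.
- If $\delta>1$, then $a=\rho(\ell)$ and $b=0$. In this case we enlarge $[\underline h,\overline h]$, if necessary, to contain $\nu$.
- If $\delta\le1$, then $a=0$ and $b=\max_t\rho(\ell^0_t)$.

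In each case, for all $x\ge0$,
$$-bx-a\,\frac{e^{\overline hx}-1}{\overline h}\le\varphi(\ell+x)-\varphi(\ell)\le-a\,\frac{e^{\underline hx}-1}{\underline h}. \tag{7}$$

Let $t_j=jT/N$, where $N=1$ is the main case. On $[t_{j-1},t_j]$, put $h(t)=\overline h\,e^{b(t_j-t)}$ and
$$\frac{d\Gamma}\Gamma=-(h\alpha+a)\,dt+H_z(z)'dB,\qquad\Gamma_{t_{j-1}}=1 .$$
Starting from $\Delta_T=0$, define $\Delta$ backward, one interval at a time, by
$$e^{-h(t)\Delta_t}=\frac1{\Gamma_t}E_t\Big[\int_t^{t_j}\Gamma_sa_s\,ds+\Gamma_{t_j}e^{-\overline h\Delta_{t_j}}\Big]. \tag{8}$$
Let $\ell^1,\ell^2,\dots$ be obtained from $\ell^0$ by repeating $\ell\mapsto\ell+\Delta$, and put
$$\kappa=(\underline h/\overline h)\,e^{-bT/N}.$$

**Theorem 10.** *Under Condition 9, the $\ell^i$ form an increasing sequence of subsolutions. There is a largest subsolution $\ell^*$. It solves (5) with $\alpha=0$ and $\ell^*_T=0$, and its greedy strategy is optimal.*

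(a) *If $N=1$, then $\ell^*_t-\ell^i_t\le(1-\kappa)^i(\ell^*_t-\ell^0_t)$ for all $t$.*

(b) *For any $N$, $\ell^*_0-\ell^i_0\le\epsilon_i(\ell^*_0-\ell^0_0)$. The numbers $\epsilon_i$ depend only on $(\underline h,\overline h,b,T,N)$, and $\limsup_i\epsilon_i^{1/i}\le1-\kappa$.*

**Remark 11.** A first-order risk aversion term $\sum_jk_j|\sigma_j|$ in $A$, with bounded $k_j\ge0$, violates Condition 9. Replacing $|\sigma_j|$ by $(\sigma_j^2+\epsilon^2)^{1/2}$ restores the condition, with $\overline h=O(1/\epsilon)$. Substituting $y-C\epsilon(T-t)$ in (3) shows that this lowers utility by at most $C\epsilon T$. The recursion then gives approximate solutions, but we do not claim a geometric rate for the original problem.

## 5. Source-dependent risk aversion and the order of forecasts

### 5.1. Utility specification

In this section $r=0$ and, unless stated otherwise, $K=\mathbb R^n$. Let $P_t$ be the orthogonal projection onto the range of $\sigma^R_t$. For constants $\gamma_M,\gamma_N>1$, take
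$$A(t,\sigma)=\tfrac12(\gamma_M-1)|P_t\sigma|^2+\tfrac12(\gamma_N-1)|\sigma-P_t\sigma|^2 .$$
This is a smooth quasi-quadratic utility in the sense of SS. It is Epstein–Zin if $\gamma_M=\gamma_N$, and time-additive if also $\delta=\gamma_M$. Put
$$h_M=1-\frac1{\gamma_M},\qquad h_N=\gamma_N-1,\qquad q=1-\frac{\min\{h_M,h_N\}}{\max\{h_M,h_N\}}.$$
Direct maximization gives
$$H(z)=\tfrac12|\eta|^2-\tfrac12h_M|Pz+\eta|^2-\tfrac12h_N|z-Pz|^2. \tag{9}$$
We take $C_0=0$. By Theorem 10 with $K=\{0\}$, $\ell^0_0$ is the optimal utility without risky assets. We call $U^*-\ell^0_0$ the *gains from trade*.

### 5.2. The value of forecasts of order $k$

**Definition 12.** Let $\mathcal G^0$ be the filtration generated by $R$ and $\int_0^\cdot\mu^Rdt$. Let $\mathcal G^{k+1}$ be generated by $\mathcal G^k$ and all martingales $E_t[\xi]$, where $\xi$ is integrable and $\mathcal G^k_T$-measurable. All filtrations are made complete and right-continuous. A strategy has *order $k$* if $(\psi,\rho)$ has a $\mathcal G^k$-progressive version.

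Forecasts are made with the full information $\mathcal F_t$, and a strategy may depend on the model in any way. Only the depth of nesting is restricted. Let $U^{(k)}$ be the supremum of utility over strategies of order $k$, and define
$$L_k=\sup\frac{U^*-U^{(k)}}{U^*-\ell^0_0}.$$
The supremum is over all $(d,n,\mu^R,\sigma^R)$ as in Section 2.1 with positive gains from trade. The horizon and the preference parameters are fixed. We use the convention $0^0=1$.

**Theorem 13.** *Let $\gamma_M,\gamma_N>1$.*

(a) *In the terminal wealth variant, and also with intermediate consumption if $\delta=\gamma_M$,*
$$L_k=h_M\,q^k,\qquad k=0,1,2,\dots$$
*The greedy strategy of $\ell^k$, computed with $N=1$, $\underline h=\min\{h_M,h_N\}$ and $\overline h=\max\{h_M,h_N\}$, has order $k$. It meets this bound in every market.*

(b) *For every $\delta>0$, $L_k\ge h_Mq^k$. If $\delta\le1$, or if $\nu$ lies between $h_M$ and $h_N$, then $L_k^{1/k}\to q$. For every $\delta>1$,*
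$$L_k\le\Big(1-\frac{\min\{h_M,h_N,\nu\}}{\max\{h_M,h_N,\nu\}}\Big)^k .$$

(c) *The lower bounds need only one risky asset, two Brownian motions and bounded coefficients. If $\gamma_M=\gamma_N$, all statements remain true when the supremum also ranges over closed convex sets $K$ containing zero.*

For $k=0$ and $K=\mathbb R^n$, the portfolio in (a) is the myopic one,
$$\psi=\gamma_M^{-1}(\sigma^{R\prime}\sigma^R)^{-1}\mu^R .$$
For $\delta>1$ with $\nu$ outside the interval spanned by $h_M$ and $h_N$, the two bounds in (b) differ, and we have not determined the exact rate.

The extremal markets consist of $k+1$ fair bets, possibly followed by a period with a large Sharpe ratio. A signal tells the agent which outcomes of a bet are unfavorable. The outcome of each bet determines whether the signal for the next one arrives before or after that bet is placed. The first signal affects no forecast of order $k$ or less during the first bet, yet it is needed to hedge that bet.

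With risk aversion below one, the same construction gives a very different answer.

**Proposition 14.** *For $U_0(c)=(1-\gamma)^{-1}\log E[c_T^{1-\gamma}]$ with $0<\gamma<1$, we have $L_k=1$ for every $k$.*

## Appendix A. Proofs

### A.1. Proof of Corollary 5(b)

We may assume $U_0(c)>-\infty$. Let $x=(\pi^*|\sqrt{cc^*})\in(0,1]$ and $s=1/(2p)$. By Definition 2, the plan $\hat c=x^{2s}c^*(c/c^*)^{-s}$ satisfies $U_0(\hat c)\ge U_0(c^*)$. With $s'=s/(1+s)$ we have $\hat c^{\,1-s'}c^{s'}=x^{2s'}c^*$. Condition 1, used twice, gives
$$U_0(c^*)-s'\big(U_0(c^*)-U_0(c)\big)\le U_0(x^{2s'}c^*)\le U_0(c^*)+2s'm\log x .$$
Finally, $(\pi^*|(\sqrt c-\sqrt{c^*})^2)\le2-2x\le-2\log x$. □

### A.2. Proof of Theorem 8 and verification of Example 7

By Ito's lemma, $V$ is a supersolution if and only if $y=\chi(V)$ has drift at least $-f(t,\log c,y,\sigma)$ and $y_T\le\chi(\Phi(T,c_T^{-p}))$. By Condition 6(b), these inequalities are preserved under convex combinations of $(\log c,y)$. This proves Condition 1.

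Fix a feasible $c$ and a supersolution $V$. Evaluate all derivatives along them, and write $\mathcal E=\mathcal E(\Phi_V,\Phi_Z)$ and $u=c^{-p}$. By Condition 6(a), $\mathcal EV+\int_0^\cdot\mathcal E\Phi_uu\,dt$ is a supermartingale, and $V_T\ge\Phi_uu_T$. Therefore
$$m_t:=\frac1{\mathcal E_t}E_t\Big[\int_t^T\mathcal E_s\Phi_uu_s\,ds+\mathcal E_T\Phi_uu_T\Big]\le V_t .$$
In particular, $(\pi|c)=m_0<\infty$. The process $m$ solves
$$dm=-(\Phi_uu+\Phi_Vm+\Phi_Z'Z^m)\,dt+Z^{m\prime}dB .$$

Let $\hat c$ satisfy the hypothesis of Definition 2. Define $\hat m$ in the same way, keeping $\mathcal E\Phi_u$ and replacing $u$ by $\hat u=\hat c^{-p}$. Then $\hat m_0\le m_0$. The process $\hat V=V-m+\hat m$ is strictly positive. By concavity, its drift is at most
$$-\Phi-\Phi_u(\hat u-u)-\Phi_V(\hat V-V)-\Phi_Z'(\hat Z-Z)\le-\Phi(t,\hat u,\hat V,\hat Z).$$
Likewise $\hat V_T\ge\Phi(T,\hat u_T)$. Thus $\hat V$ is a supersolution for $\hat c$ with $\hat V_0\le V_0$, as required. The last assertion follows from Theorem 4 by induction. □

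In Example 7, put $w=v(c)^{-p}$. It is a positive, increasing, concave function of $u$, so $w\ge u\,dw/du$. The aggregator is
$$\Phi=-pV\,g\big((w/V)^{-1/p}\big)-pV\big(\tfrac p2|\sigma|^2-A(\sigma)\big),\qquad\sigma=-\frac Z{pV}.$$
The functions $x\mapsto g(x^{-1/p})$ and $\frac p2|\sigma|^2-A(\sigma)$ are convex. Hence $\Phi$ is concave and homogeneous of degree one in $(w,V,Z)$, and it is increasing in $w$. At time $T$, $\Phi=v_T(c)^{-p}$. This gives (a). Part (b) holds because $g(e^x)$, $\log v(e^x)$ and $\log v_T(e^x)$ are increasing and concave, and $A$ is convex.

For (c), the drift inequality for $y$ gives $g^-\in\mathcal L_1$, while $g^+\le C(1+\log^+c+|y|)$. The second inequality in (1), applied to $g$, gives $|\Phi_V|\le C(1+|g|+|\sigma|^2)$. Also $|\Phi_Z|\le C(1+|\sigma|)$.

### A.3. Proof of Theorem 10

**Lemma A.1.** *The process $\Delta$ is nonnegative, and $\ell+\Delta$ is a subsolution. Suppose $\tilde\ell$ has the dynamics (5) on $[t_{j-1},t_j]$, with nonnegative residual and $\tilde\ell_{t_j}\le\ell_{t_j}$. Then $\Delta\ge\kappa(\tilde\ell-\ell)$ on that interval.*

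**Proof.** The process $\Gamma+\int\Gamma a\,dt$ is a supermartingale. By backward induction on $j$, the right side of (8) therefore lies in $(0,1]$. Martingale representation and Ito's lemma give
$$d\Delta=\Big(-\alpha+b\Delta+a\,\frac{e^{h\Delta}-1}h-H_z'w+\frac h2|w|^2\Big)dt+w'dB$$
for some $w\in\mathcal L_2$. The residual of $\ell+\Delta$ is thus
$$\Big[\varphi(\ell+\Delta)-\varphi(\ell)+b\Delta+a\,\frac{e^{h\Delta}-1}h\Big]+\Big[H(z+w)-H(z)-H_z'w+\frac h2|w|^2\Big]. \tag{A.1}$$
Both brackets are nonnegative, by (7), (4) and $h\ge\overline h$.

Let $x=\tilde\ell-\ell$, with volatility $\tilde w$. On $\{x>0\}$, the right-hand inequalities in (4) and (7) show that the drift of $x$ is at least
$$-\alpha+a\,\frac{e^{\underline hx}-1}{\underline h}-H_z'\tilde w+\tfrac12\underline h|\tilde w|^2 .$$
By the Ito–Tanaka formula and $h\alpha\ge\underline h\alpha\ge0$, the process
$$\Gamma e^{-\underline hx^+}+\int\Gamma a\,dt$$
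is a nonnegative local supermartingale. (The local time of $x$ enters with a negative sign.) Since $x^+_{t_j}=0$, comparison with (8) gives $e^{-\underline hx^+}\ge e^{-h\Delta}$. Finally, $\underline h/h\ge\kappa$. □

*Part (a).* Let $N=1$. For every subsolution $\tilde\ell$, the lemma gives
$$\tilde\ell\le\ell^0+(\ell^1-\ell^0)/\kappa,\qquad \tilde\ell-\ell^i\le(1-\kappa)^i(\tilde\ell-\ell^0).$$
So $\ell^i$ increases to a finite limit $\ell^*$, which dominates every subsolution. Taking $\tilde\ell=\ell^m$ and letting $m\to\infty$ proves (a). The convergence is uniform on almost every path.

*The limit solves the BSDE.* We use a monotone stability argument of the kind introduced by Kobylanski (2000). Let $\tau$ be the first time at which $\ell^1-\ell^0+\int_0^\cdot|\eta|^2dt$ reaches a given large level, capped at $T$. Almost surely, $\tau=T$ once the level is large enough. On $[0,\tau]$ the $\ell^i$ are uniformly bounded, and
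$$-H(z)\ge\tfrac14\underline h|z|^2-C(1+|\eta|^2).$$
Taking expectations in (5), after localization, gives $E\int_0^\tau(\alpha^i+|z^i|^2)dt\le C$, uniformly in $i$. The drifts of the $\ell^i$ are therefore bounded in $L^1$. Ito's lemma for $(\ell^m-\ell^i)^2$, with $m>i$, now gives
$$E\int_0^\tau|z^m-z^i|^2dt\le C(1-\kappa)^i .$$
By (A.1), $\alpha^{i+1}\le C(\ell^{i+1}-\ell^i)+C|z^{i+1}-z^i|^2$ on $[0,\tau]$. So $z^i$ converges in $L^2$ and $\alpha^i\to0$ in $L^1$, and we can pass to the limit in (5). The greedy strategy of $\ell^*$ has utility at least $\ell^*_0=U^*$.

*Part (b).* If $b=0$, the tower property shows that (8) does not depend on $N$, and (a) applies. So let $\delta\le1$. Put $x^i=\ell^*-\ell^i\ge0$. Let $\epsilon_i(j)\le1$ be the least nonnegative constant such that $x^i\le\epsilon_i(j)x^0$ on $[t_{j-1},t_j]$, and set $\epsilon_i(N+1)=0$. We claim that
$$\epsilon_{i+1}(j)\le(1-\kappa)\,\epsilon_i(j)+e^{bT}\epsilon_i(j+1). \tag{A.2}$$
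This is trivial if the last term exceeds one. Otherwise, let
$$s(t)=\epsilon_i(j+1)\,e^{b(t_j-t)}\le1,\qquad\tilde\ell=(1-s)\ell^*+s\ell^0 .$$
Since $H$ is concave and $\varphi$ is nonincreasing, the residual of $\tilde\ell$ is at least $s(\varphi(\ell^*)-\varphi(\ell^0))+bsx^0$. This is nonnegative by (7). Also $\tilde\ell_{t_j}\le\ell^i_{t_j}$. Lemma A.1 gives $x^{i+1}\le(1-\kappa)x^i+\kappa sx^0$, which proves (A.2). The system (A.2) is triangular with diagonal entries $1-\kappa$, and (b) follows. □

### A.4. Proof of Theorem 13: upper bounds

By (9), we may take $\underline h=\min\{h_M,h_N\}$ and $\overline h=\max\{h_M,h_N\}$ in (4). If $\gamma_M=\gamma_N$, these are the constants obtained in Section 4.1 for every $K$.

*Order of the iterates.* Stochastic integrals and covariation densities formed from continuous semimartingales and integrands adapted to a subfiltration have versions adapted to it. In particular, $\int\sigma^{R\prime}dB$ and $\sigma^{R\prime}\sigma^R$ are $\mathcal G^0$-adapted.

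Suppose that $\ell$ and the increments of $\int z'dB$ are $\mathcal G^m$-adapted on $[t_{j-1},t_j]$. Then so are $|z|^2$ and $\sigma^{R\prime}z$. So is the greedy portfolio, since it maximizes
$$\psi'\big(\mu^R-(\gamma_M-1)\sigma^{R\prime}z\big)-\tfrac12\gamma_M\,\psi'\sigma^{R\prime}\sigma^R\psi$$
over $K$. Also, $H_z+h_Nz$ is $\sigma^R$ times a $\mathcal G^m$-adapted vector. It follows that $H(z)$, $\alpha$ and $\Gamma$ are $\mathcal G^m$-adapted. If $\Delta_{t_j}$ is $\mathcal G^m_T$-measurable, (8) and Ito's lemma show that $\Delta$ and its martingale part are $\mathcal G^{m+1}$-adapted on the interval.

By induction, $\ell^i$ and its martingale increments are $\mathcal G^{i+N-j}$-adapted on $[t_{j-1},t_j]$. Its greedy strategy therefore has order $i+N-1$. Theorem 10(a) gives the upper bound in (b) for $\delta>1$. For $\delta\le1$, Theorem 10(b) gives
$$\limsup_kL_k^{1/k}\le1-(1-q)e^{-bT/N},$$
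and we let $N\to\infty$.

*The factor $h_M$.* In the cases of part (a), $\kappa=1-q$. Let $(\theta,\rho)$ be the greedy strategy of $\ell=\ell^k$, and put $x=\ell^*-\ell$ and $w=z^*-z$. Since $J$ is quadratic,
$$J(z+w/\gamma_M,\theta)=H(z)+H_z'w/\gamma_M-A(w)/\gamma_M^2 .$$
For any $K$, the argument for (4) gives
$$H(z+w)-H(z)-H_z'w\le-\tfrac12h_M|Pw|^2-\tfrac12h_N|w-Pw|^2\le-A(w)/\gamma_M .$$
Together these yield
$$J(z+w/\gamma_M,\theta)\ge h_MH(z)+H(z^*)/\gamma_M .$$
If there is intermediate consumption and $\delta=\gamma_M$, direct calculation gives
$$g(\rho e^{-\ell-x/\gamma_M})-\rho=h_M\varphi(\ell)+\varphi(\ell^*)/\gamma_M .$$
Hence $\ell+x/\gamma_M$ satisfies the drift bound (6) for $(\theta,\rho)$. The loss from this strategy is therefore at most $h_Mx_0\le h_Mq^k(U^*-\ell^0_0)$. □

### A.5. Proof of Theorem 13: lower bound

Fix $k$ and a large number $\Lambda$. Throughout, $O(1)$ is bounded independently of $\Lambda$, and $\underline h,\overline h$ are the minimum and maximum of $h_M,h_N$.

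*Step 1. The market.* Let $d=2$, $n=1$ and $\sigma^R=(1,0)'$. Put
$$C_\Lambda=\max_t\{\varphi(\ell^0_t)-\varphi(\ell^0_t+\Lambda)\},$$
and choose times $0=s_{k+1}<s_k<\dots<s_0<\tau<T$ with $C_\Lambda\tau\le1$.

For $j=k+1,\dots,1$, *stage $j$* is the interval $[s_j,s_{j-1}]$. Divide it into thirds. Applying the normal distribution function to standardized increments, form three uniform variables:

- $S^e_j$, from $B^2$ on the first third;
- $X_j$, from $B^1$ on the second third;
- $S^l_j$, from $B^2$ on the last third.

Each stage is *early* or *late*, and we set $S_j=S^e_j$ or $S_j=S^l_j$ accordingly. The outcome of stage $j$ is a state $\iota_{j-1}\in\{+,-\}$, with
$$\iota_{j-1}=-\quad\Longleftrightarrow\quad (X_j+S_j)\bmod1<\varepsilon_j ,$$
where $\varepsilon_j\in(0,1]$ is chosen below. Stage $k+1$ is early. For $1\le j\le k$, the type of stage $j$ is determined by $\iota_j$. If $h_M\le h_N$, then $+$ means early and $-$ means late. Otherwise the reverse holds. Finally, let
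$$\mu^R_t=\sqrt{2\gamma_M\Lambda/(\tau-s_0)}\;1_{\{\iota_0=+\}}\,1_{[s_0,\tau)}(t).$$

Put $v^+_0=\Lambda$ and $v^-_0=0$. Write $D_j=v^+_j-v^-_j$ and
$$m_j(h)=-\frac1h\log\Big((1-\varepsilon_j)e^{-hv^+_{j-1}}+\varepsilon_je^{-hv^-_{j-1}}\Big).$$
For $1\le j\le k$, define recursively
$$\varepsilon_j=e^{-\underline hD_{j-1}},\qquad v^+_j=m_j(\underline h),\qquad v^-_j=m_j(\overline h).$$
Set $\varepsilon_{k+1}=e^{-h_MD_k}$. Since $m_j$ is nonincreasing, $0\le v_j^-\le v_j^+\le\Lambda$.

If $\varepsilon_j=e^{-h'D_{j-1}}$ and $h\ge h'$, then $1-\varepsilon_j+\varepsilon_je^{hD_{j-1}}$ lies between $e^{(h-h')D_{j-1}}$ and twice that number. Therefore
$$m_j(h)=v^+_{j-1}-(1-h'/h)D_{j-1}+O(1).$$
By induction, $v^+_j=\Lambda+O(1)$ and $D_j=q^j\Lambda+O(1)$. Since $h_M/(\gamma_M-1)=1/\gamma_M$, we obtain
$$m_{k+1}(h_M)=\Lambda+O(1),\qquad m_{k+1}(\gamma_M-1)=(1-h_Mq^k)\Lambda+O(1). \tag{A.3}$$

*Step 2. The optimal value.* On stage $j$, define
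$$v(t)=-\frac1h\log E_t\big[\exp\big(-h\,v^{\iota_{j-1}}_{j-1}\big)\big],$$
with $h=h_M$ if the stage is early and $h=h_N$ if it is late. For $t\ge s_0$, let
$$v(t)=\Lambda\,1_{\{\iota_0=+\}}\,(\tau-t)^+/(\tau-s_0).$$
Then $v$ is continuous, takes values in $[0,\Lambda]$, and starts at $m_{k+1}(h_M)$.

A sum modulo one is uniform as long as one summand is independent and uniform. So in an early stage the conditional expectation moves only during the second third, and only with $B^1$. In a late stage it moves only during the last third, and only with $B^2$. By (9),
$$dv=-H(z)\,dt+z'dB,\qquad v(T)=0.$$
The process $\Gamma=\mathcal E(0,H_z(z))$ is a martingale. Indeed, on stage $j$ it equals $\Gamma_{s_j}e^{-h(v(t)-v(s_j))}$, which is bounded, and after $s_0$ the process $H_z$ is bounded.

Let $\tilde\ell$ be any subsolution, and put $x=\tilde\ell-\ell^0-v$. On $\{x>0\}$ we have $\varphi(\tilde\ell)\le\varphi(\ell^0)$. As in Lemma A.1, $\Gamma e^{-\underline hx^+}$ is then a supermartingale. Its terminal value is $\Gamma_T$, so it dominates $\Gamma$. Hence
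$$\tilde\ell\le\ell^0+v. \tag{A.4}$$
On the other hand, $\ell^0+v-C_\Lambda(\tau-t)^+$ is a subsolution. By (A.3), $U^*=\Lambda+O(1)$.

*Step 3. What the forecasts reveal.* For $0\le j\le k$, let $\mathcal H^j$ be the completed $\sigma$-field generated by the whole path of $B^1$, by $\iota_j$, and by the increments of $B^2$ after $s_j$. We claim that
$$\mathcal G^j_T\subseteq\mathcal H^j,\qquad\mathcal G^j_t\subseteq\mathcal F^{B^1}_t\quad\text{for }t<s_j. \tag{A.5}$$
This is clear for $j=0$. Assume it for some $j<k$, and let $\xi\in L^1(\mathcal H^j)$.

Both $S^e_{j+1}$ and $S^l_{j+1}$ are independent of the $\sigma$-field generated by $\mathcal F_{s_{j+1}}$, $B^1$, and the increments of $B^2$ after $s_j$. The choice between them is $\mathcal F_{s_{j+1}}$-measurable. Hence $\iota_j$ is independent of that $\sigma$-field. It follows that $\iota_j$ and the increments of $B^2$ after $s_j$ are jointly independent of $\mathcal F_{s_{j+1}}\vee\sigma(B^1)$. Integrating them out shows that $E_t[\xi]$ is $\mathcal F^{B^1}_t$-measurable for $t\le s_{j+1}$.

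Next, $\mathcal H^j\subseteq\mathcal H^{j+1}$. For $t\ge s_{j+1}$, $E_t[\xi]$ is obtained by integrating out the increments of $B$ after $t$, so it is $\mathcal H^{j+1}$-measurable. This proves (A.5).

In particular, a strategy of order $k$ is adapted to $B^1$ on $[0,s_k)$.

*Step 4. The utility of such a strategy.* Let $y$ satisfy (3) for a strategy of order $k$, and put $\tilde\ell=y-\log W$. Write $p_M=\gamma_M-1$ and $m=m_{k+1}(p_M)\ge0$. We show that $\tilde\ell_0\le m+O(1)$, and may assume $\tilde\ell_0>0$.

Let $\varsigma=s_k\wedge\inf\{t:\tilde\ell_t\le0\}$, $Y=\mathcal E(0,\theta)$, and $x=\tilde\ell+\log Y$. Denote the volatility of $x$ by $\sigma$. Since $\eta=0$ on $[0,s_k)$, (6) shows that the drift of $x$ on $[0,\varsigma]$ is at least
$$-\varphi(0)+\tfrac12p_M\sigma_1^2+\tfrac12h_N\sigma_2^2 .$$

Define a probability $Q$ by
$$\frac{dQ}{dP}=\exp\big(-p_M(v(s_k)-m)\big).$$
The density is bounded above and away from zero. Because stage $k+1$ is early, $Q$ adds a drift, say $\phi$, to $B^1$ alone. By Girsanov's theorem,
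$$\tfrac12E_Q\int_0^{s_k}\phi^2dt=E_Q\log\frac{dQ}{dP}=p_M\big(m-E_Q\,v(s_k)\big). \tag{A.6}$$
Nevertheless, the path of $B^1$ has the same law under $Q$ as under $P$, because $\iota_k$ is independent of it under $P$. By Step 3, $\bar Y=\sup_{t\le s_k}Y_t$ is a function of that path. The maximal inequality $P(\bar Y\ge e^u)\le e^{-u}$ therefore gives $E_Q\log\bar Y\le1$.

For $0<\epsilon<\min\{p_M,h_N\}$, consider
$$Z_t=x_t+|\varphi(0)|\,t+\int_0^t\frac{\phi_s^2}{2(p_M-\epsilon)}\,ds .$$
Its $Q$-drift on $[0,\varsigma]$ is at least $\epsilon|\sigma|^2/2$. So $e^{-\epsilon Z}$ is a $Q$-supermartingale there. By (A.4) and the definition of $\varsigma$,
$$\tilde\ell_\varsigma\le\max_t|\ell^0_t|+v(s_k).$$
Jensen's inequality now gives
$$\tilde\ell_0\le E_Q\Big[v(s_k)+\log\bar Y+\int_0^{s_k}\frac{\phi_t^2}{2(p_M-\epsilon)}\,dt\Big]+O(1).$$
Letting $\epsilon\downarrow0$ and using (A.6) proves that $\tilde\ell_0\le m+O(1)$.

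By (A.3), $U^{(k)}\le(1-h_Mq^k)\Lambda+O(1)$. Since $U^*=\Lambda+O(1)$ and $\ell^0_0=O(1)$, letting $\Lambda\to\infty$ gives $L_k\ge h_Mq^k$. □

### A.6. Proof of Proposition 14

Here $\ell^0=0$, and holding only the money market shows that $L_k\le1$. The numbers $h_M=1-1/\gamma$ and $h_N=\gamma-1$ are now negative. Use the market of A.5, with $+$ meaning early, and with
$$1-\varepsilon_j=e^{-(1-\gamma)D_{j-1}},\qquad v_j^+=m_j(h_M),\qquad v_j^-=m_j(h_N),\qquad 1\le j\le k+1 .$$
Since $h_N/h_M=\gamma$, an estimate like that of Step 1 gives
$$v^-_j=O(1),\qquad v^+_j=(1-\gamma)^j\Lambda+O(1).$$

Define $v$ as in Step 2. For every strategy, $(We^{v})^{1-\gamma}$ is a supermartingale. For the greedy strategy of $v$, it equals the martingale $\Gamma$. Hence $U^*=v^+_{k+1}$, which tends to infinity with $\Lambda$.

For a strategy of order $k$, Step 3 shows that $W_{s_k}$ is independent of $\iota_k$. Also $E[W_{s_k}]\le1$. Therefore
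$$E\big[W_T^{1-\gamma}\big]\le E\big[W_{s_k}^{1-\gamma}\big]\,E\big[e^{(1-\gamma)v(s_k)}\big]\le e^{(1-\gamma)v^-_{k+1}} .$$
So $U^{(k)}=O(1)$, and $L_k=1$. □
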